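\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Subgradient Complexity of Convex Programming Problems\\ Admitting a $(\delta,\phi,V)$--Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching Mirror Descent solves a convex programming problem in a dimension-free number of steps if the objective and the constraint come with $(\delta,\phi,V)$--models. We study the case where such models exist but the method sees only values and subgradients. In the basic case, the functions admitting a model are exactly the convex functions that are Lipschitz in the Hessian metric of the reference function. We prove that, at a fixed relative accuracy, their worst-case randomized complexity on the $n$-dimensional simplex is $\sqrt n$ up to logarithmic factors. The upper bound is attained by a new switching scheme, for every reference function and on every down-closed or unconditional body. The lower bound holds for all methods, even though they know the reference function. We obtain matching bounds for general $\phi$ and $\delta$ as well. On an arbitrary convex body, $\widetilde O(n^{2/3})$ subgradients suffice in the basic case.
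\end{abstract}

\section*{Introduction}

The regularity of a convex function can be measured by a convex \emph{reference function} $d$ instead of a norm, through the Bregman divergence
$$V_d(y,x)=d(y)-d(x)-\la\nabla d(x),y-x\ra .$$
For smooth problems this leads to relative smoothness \cite{BBT,LFN}. For non-smooth problems it leads to the \emph{relative Lipschitz condition} \cite{Lu,Teb}
\begin{equation}\label{rl}
\la\nabla f(x),x-y\ra\le M\sqrt{2V_d(y,x)} .
\end{equation}
If \eqref{rl} holds and $0\le d\le\Theta_0^2$, Mirror Descent reaches accuracy $\eps$ with $O(M^2\Theta_0^2/\eps^2)$ subgradients.

Titov, Stonyakin, Alkousa, Ablaev and Gasnikov \cite{TSAAG} replaced the linearization of $f$ in \eqref{rl} by an arbitrary convex minorant that is exact at $x$, and the right-hand side by $\phi^{-1}(V_d(y,x))+\delta$. They called such a minorant a $(\delta,\phi,V)$--model, and proved dimension-free guarantees for switching schemes applied to problems with functional constraints. Their methods need the model as an input. Its \emph{existence}, however, is a property of $f$ alone. In the basic case $\phi^{-1}(t)=M\sqrt{2t}$, $\delta=0$, and for $d\in C^2$, we show that it is equivalent to
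\begin{equation}\label{hl}
\nabla f(x)\nabla f(x)^{\top}\preceq M^2\,\nabla^2d(x),
\end{equation}
that is, to Lipschitz continuity in the Hessian metric of $d$. Does this property make a problem easy by itself, or does the guarantee come from the information that the model carries?

As far as we know, the earlier literature leaves this question open. Antonakopoulos, Belmega and Mertikopoulos \cite{ABM} study Lipschitz continuity in a Riemannian metric, but they also require $V_d(y,x)$ to dominate the squared local norm of $y-x$. Together these assumptions imply \eqref{rl}, which also underlies the online and adaptive methods of \cite{ZPSH,AM}. Under \eqref{hl} alone, the general bounds known to us are the classical ones \cite{NY}: $O(n\log(1/\eps))$ from cutting planes, and the Euclidean lower bound, which does not grow with $n$. Lower bounds for relatively smooth problems \cite{DTAB,AO} exclude acceleration in classes whose complexity is dimension-free. The recent results \cite{BGMM} on non-Euclidean Lipschitz optimization concern subgradients bounded in a fixed norm.

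We show that the answer lies between the two classical bounds: the dimension enters the complexity through $\sqrt n$.

Section \ref{s1} describes the class of problems. Section \ref{s2} introduces a randomized switching scheme, which is applied to down-closed domains in Section \ref{s3} and to arbitrary convex bodies in Section \ref{s4}. Section \ref{s5} contains the lower bound. Two longer proofs are given in the appendices.

The main results are listed below for the basic case. The tilde hides logarithmic factors.
\begin{itemize}
\item For every reference function on the simplex, or on any down-closed or unconditional body, $\widetilde O(\sqrt n\,M^2\Theta_0^2/\eps^2)$ subgradients suffice to solve a problem with functional constraints (Theorem \ref{tdown}).
\item For a suitable reference function on the simplex, every randomized method needs $\widetilde\Omega(\min\{n,\sqrt n\,M\Theta_0/\eps\})$ calls to any local oracle (Theorem \ref{tlow}). At a fixed relative accuracy the two bounds match, and they also match for general $\phi$ and $\delta$.
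\item On every convex body, $\widetilde O(n^{2/3})$ subgradients suffice at a fixed relative accuracy (Theorem \ref{tgen}).
\end{itemize}

\section{Functions Admitting an Inexact Model}\label{s1}

Let $Q\subset\R^n$, $n\ge2$, be a compact convex set with non-empty interior. Let $d$ be convex and continuous on $Q$ and differentiable on $\inter Q$, with $0\le d\le\Theta_0^2$. Put
$$\omega(t)=\phi^{-1}(t)+\delta,\qquad \bar\omega=\omega(\Theta_0^2).$$
We assume that $\omega$ is non-decreasing, positive for $t>0$, and that $\omega(t)/\sqrt t$ is non-increasing. This covers $\omega(t)=Mt^{1/r}+\delta$ for all $r\ge2$ and $\delta\ge0$. The number $\bar\omega$ is the natural scale of the function values, and we call $\eps/\bar\omega$ the relative accuracy.

\begin{definition}[cf.\ \cite{TSAAG}]
A function $f$ admits a $(\delta,\phi,V)$--model at $x$ if there is a convex function $\psi(\cdot,x)$ with $\psi(x,x)=0$ such that
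$$f(x)+\psi(y,x)\le f(y),\qquad -\psi(y,x)\le\omega(V_d(y,x))\qquad\forall y\in Q.$$
By $\F=\F(Q,d,\omega)$ we denote the class of continuous convex functions on $Q$ that admit such a model at every $x\in\inter Q$.
\end{definition}

For $f,g\in\F$ we consider the problem
\begin{equation}\label{prob}
f(x)\to\min_{x\in Q,\ g(x)\le0},
\end{equation}
and assume that it has a solution $x^*$. A point $\widehat x\in Q$ is an \emph{$\eps$--solution} if $f(\widehat x)\le f(x^*)+\eps$ and $g(\widehat x)\le\eps$.

A method knows $Q$, $d$ and $\omega$. One oracle call at $x\in\inter Q$ returns the values of $f$ and $g$ and a subgradient of each. The \emph{complexity} $\mathcal N(\eps)$ is the least number of calls with which some randomized method returns an $\eps$--solution with probability at least $2/3$ on every instance. As usual \cite{NY}, computations that involve only the known data are not counted.

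\begin{lemma}\label{lchar}
A continuous convex function $f$ belongs to $\F$ if and only if
\begin{equation}\label{val}
f(x)-f(y)\le\omega(V_d(y,x))\qquad\forall x\in\inter Q,\ y\in Q.
\end{equation}
If $\omega(t)=M\sqrt{2t}$ and $d\in C^2(\inter Q)$, this is equivalent to \eqref{hl} holding for all subgradients at all interior points.
\end{lemma}

\begin{proof}
Any model gives \eqref{val}. Conversely, under \eqref{val} the function $\psi(y,x)=f(y)-f(x)$ is a model.

Now let $\omega(t)=M\sqrt{2t}$ and $p\in\partial f(x)$. By \eqref{val},
$$t\la p,e\ra\le f(x+te)-f(x)\le M\sqrt{2V_d(x,x+te)},$$
and letting $t\downarrow0$ gives \eqref{hl}. For the converse, parametrize the segment from $x$ to $y$ by $t\in[0,1]$. Both $-f'(t)$ and $2(1-t)$ are non-increasing, so the inequalities of Chebyshev and Cauchy--Schwarz give
$$f(x)-f(y)\le\int_0^12(1-t)(-f')\,dt\le2M\int_0^1(1-t)\sqrt{d''}\,dt\le M\Big(2\int_0^1(1-t)d''\,dt\Big)^{1/2}.$$
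The last integral equals $V_d(y,x)$.
\end{proof}

For example, let $d$ be the negative entropy on the simplex. Then $f(x)=-\sqrt{x_1}$ satisfies \eqref{hl} with $M=1/2$, but it does not satisfy \eqref{rl} for any $M$.

The upper bounds use only the next two inequalities. The first is \eqref{rl} with the opposite sign on the left.

\begin{lemma}\label{lslope}
Let $f\in\F$ and $y\in Q$. Then
\begin{align}
\la p,y-x\ra&\le2\omega(V_d(y,x)) &&\text{for } x\in\inter Q,\ p\in\partial f(x),\label{rev}\\
f((1-t)x+ty)&\le f(x)+3t\bar\omega &&\text{for } x\in Q,\ 0\le t\le1/2.\label{shr}
\end{align}
\end{lemma}

\begin{proof}
By continuity we may assume $x\in\inter Q$. Let $z=(x+y)/2$. Then
$$V_d(x,z)\le V_d(x,z)+V_d(y,z)=d(x)-2d(z)+d(y)\le\min\{V_d(y,x),\,2\Theta_0^2\},$$
where we used $d(z)\ge d(x)+\la\nabla d(x),z-x\ra$. By \eqref{val}, $f(z)-f(x)$ is at most $\min\{\omega(V_d(y,x)),\sqrt2\,\bar\omega\}$. Both claims now follow from the convexity of $f$.
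\end{proof}

\section{Randomized Mirror Descent with Switching}\label{s2}

Subgradients need not give a model with respect to $d$. We shall build another reference function for which they do, provided that they are taken at suitably perturbed points.

Let $X\subset\R^n$ be convex and compact, and let $W$ be a compact set of parameters. For $w\in W$ let $T_w$ be an affine map with linear part $A_w$. We assume that all $T_w$ map one open convex neighbourhood of $X$ into $\inter Q$. On this neighbourhood put
\begin{equation}\label{R}
\Psi(x,w)=d(T_wx)+\Phi(x,w),\qquad R(x)=\max_{w\in W}\Psi(x,w),
\end{equation}
where $\Phi$ is finite and convex in $x$, and $\Psi$ is continuous in $w$. The function $R$ is convex and in general non-smooth. We write $\osc R=\max_XR-\min_XR$.

A \emph{state} is a triple $s=(x,w,\theta)$ such that $x\in X$, $w$ attains the maximum in \eqref{R}, and $\theta\in\partial_x\Psi(x,w)$. For a state $s$ put
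$$D(u,s)=R(u)-R(x)-\la\theta,u-x\ra .$$
The vector $\theta_\Phi=\theta-A_w^\top\nabla d(T_wx)$ belongs to $\partial_x\Phi(x,w)$. Since $R(u)\ge\Psi(u,w)$ and $d$ is convex,
\begin{equation}\label{D}
D(u,s)\ge\Phi(u,w)-\Phi(x,w)-\la\theta_\Phi,u-x\ra\ge0 .
\end{equation}

For $\eta\in\R^n$ we define a random state $Mirr(\eta)$. Let $x$ minimize $R(\cdot)-\la\eta,\cdot\ra$ over $X$. The set $\partial R(x)$ is the convex hull of the sets $\partial_x\Psi(x,w)$ over all maximizers $w$ \cite[Theorem D.4.4.2]{HUL}. Hence, by the optimality condition at $x$, there is a finitely supported distribution on the states $(x,w,\theta)$ such that
\begin{equation}\label{round}
\la\E\theta-\eta,\,u-x\ra\ge0\qquad\forall u\in X.
\end{equation}
We let $Mirr(\eta)$ be a sample from this distribution. This is the only use of randomness.

\begin{definition}\label{adm}
The construction \eqref{R} is $(h,\eps)$--admissible if the following conditions hold.
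\begin{itemize}
\item[(a)] For every state $s=(x,w,\theta)$, every $f\in\F$, $p\in\partial f(T_wx)$ and $x'\in X$,
$$h\la p,T_wx-T_wx'\ra\le D(x',s)+h\eps/4 .$$
\item[(b)] For every $x^*\in Q$ there is $u\in X$ such that $f(T_wu)\le f(x^*)+\eps/4$ for all $f\in\F$ and $w\in W$.
\end{itemize}
\end{definition}

\begin{lemma}[Main Lemma]\label{lmain}
Assume (a). Let $s=(x,w,\theta)$ be a state, $f\in\F$, $p\in\partial f(T_wx)$ and $s^+=Mirr(\theta-hA_w^\top p)$. Then for all $u\in X$
$$h\big(f(T_wx)-f(T_wu)\big)\le h\la p,T_wx-T_wu\ra\le D(u,s)-\E D(u,s^+)+h\eps/4 .$$
\end{lemma}

\begin{proof}
The first inequality is convexity. Let $x^+$ be the first component of $s^+$, which is not random. By \eqref{round},
\begin{align*}
\E D(u,s^+)&\le R(u)-R(x^+)-\la\theta-hA_w^\top p,\,u-x^+\ra\\
&=D(u,s)-h\la p,T_wx-T_wu\ra+\big[h\la p,T_wx-T_wx^+\ra-D(x^+,s)\big].
\end{align*}
By (a), the expression in brackets is at most $h\eps/4$.
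\end{proof}

\begin{algorithm}[htb]
\caption{Randomized Mirror Descent with switching.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE an $(h,\eps)$--admissible construction, an integer $N\ge\max\{1,\,6\osc R/(h\eps)\}$.
\STATE $s^0=Mirr(0)$
\FOR{$k=0,\dots,N-1$}
\STATE $(x,w,\theta)=s^k$, \ $q^k=T_wx$
\IF{$g(q^k)\le\eps$}
\STATE take $p\in\partial f(q^k)$ \quad (productive step)
\ELSE
\STATE take $p\in\partial g(q^k)$ \quad (non-productive step)
\ENDIF
\STATE $s^{k+1}=Mirr(\theta-hA_w^\top p)$
\ENDFOR
\ENSURE the productive point $q^k$ with the least value of $f$, or $q^0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{tscheme}
Algorithm \ref{alg} returns an $\eps$--solution of \eqref{prob} with probability at least $2/3$.
\end{theorem}

\begin{proof}
Take $u$ from (b) for the solution $x^*$. Let $\nu$ be the first $k$ for which $q^k$ is an $\eps$--solution, and let $\nu=N$ if there is none. Suppose $k<\nu$. On a productive step $f(q^k)-f(T_wu)>3\eps/4$, and on a non-productive step $g(q^k)-g(T_wu)>3\eps/4$. In both cases Lemma \ref{lmain} gives
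$$\E\big[D(u,s^{k+1})\mid s^0,\dots,s^k\big]\le D(u,s^k)-h\eps/2 .$$
We have $D\ge0$, and $\E D(u,s^0)\le\osc R$ by \eqref{round}. Summing over $k<\nu$, we get $\E\nu\le2\osc R/(h\eps)\le N/3$. Thus $\nu<N$ with probability at least $2/3$. In that case step $\nu$ is productive, so the output is an $\eps$--solution.
\end{proof}

\begin{remark}[Several constraints and the stochastic setting]
By \eqref{val}, $\F$ is closed under finite maxima, so several constraints reduce to one. Theorem \ref{tscheme} also holds if $f$ and $g$ are expectations of random functions from $\F$, their values are exact, and $p$ is a subgradient of an independent sample. One averages the second inequality of Lemma \ref{lmain} over $p$.
\end{remark}

\section{The Case of Down-Closed Domains}\label{s3}

A body $Q\subset\R^n_+$ is \emph{down-closed} if $x\in Q$ and $0\le y\le x$ (coordinatewise) imply $y\in Q$. Examples are boxes, packing polytopes and the simplex $\Delta_n=\{x\ge0:\sum_ix_i\le1\}$, which is affinely equivalent to the probability simplex in $\R^{n+1}$.

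\begin{theorem}\label{tdown}
Let $Q$ be down-closed, let $d$ be any reference function on $Q$, and let $0<\eps\le\bar\omega$. Then
$$\mathcal N(\eps)=O\Big(n\min\{1,\kappa\}\,\ln^4\frac{n\bar\omega}{\eps}\Big),\qquad\text{where }\ \kappa=\frac{\omega(\Theta_0^2/n)\,\bar\omega}{\eps^2}.$$
For $\omega(t)=M\sqrt{2t}$ we have $n\kappa=2\sqrt n\,M^2\Theta_0^2/\eps^2$.
\end{theorem}

The idea is that, at a maximizer in \eqref{R}, the penalty $-\Phi$ touches $d$ from above, as in a sup-convolution \cite{CIL}. This bounds the subgradients through \eqref{rev}. We choose $\Phi$ so that its convexity in $x$ is large in exactly those coordinates where this bound is weak. The coupling of each $x_i$ with a bounded variable $w_i$ resembles Sherman's area-convex regularizer \cite{She}.

\begin{proof}
\emph{Construction.} Rescale the coordinates so that $\max_{x\in Q}x_i=1$ for all $i$. Then $Q\subset[0,1]^n$, and $Q$ contains the coordinate vectors and hence $\mathbf 1/n$. Put
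$$c=\frac{\eps}{48\bar\omega},\quad\lambda=\frac{\Theta_0^2}{n},\quad\gamma=1+\ln(2n+2),\quad L(t)=1+\ln\frac{nt}{c},\quad\ell=L(1),$$
$$X=\{x\in(1-2c)Q:\ x_i\ge c/n\ \ \forall i\},\qquad W=[-\gamma,\gamma]^n,$$
$$(T_wx)_i=\Big(1+\frac{cw_i}{\gamma}\Big)x_i,\qquad\Phi(x,w)=-\lambda\sum_{i=1}^n\cosh(w_i)\,L(x_i).$$
All $T_w$ map the neighbourhood $(1+c)^{-1}\inter Q$ of $X$ into $\inter Q$. On $X$ we have $1\le L(x_i)\le\ell$. Hence $-\ell\Theta_0^2\le\Psi(x,0)\le R(x)\le0$, and $\osc R\le\ell\Theta_0^2$.

\emph{Condition (b).} Take $u=(1-3c)x^*+c\mathbf 1/n\in X$. For every $w\in W$,
$$0\le T_wu-(1-4c)x^*\le2cx^*+2c\mathbf 1/n .$$
Since $Q$ is down-closed, $T_wu=(1-4c)x^*+4cz$ with $z\in Q$. By \eqref{shr}, $f(T_wu)\le f(x^*)+12c\bar\omega=f(x^*)+\eps/4$.

\emph{A bound on the subgradients.} Let $s=(x,w,\theta)$ be a state. Put $q=T_wx$ and $b_i=\cosh w_i\ge1$. From $\Psi(x,w)\ge\Psi(x,0)$ we get $\lambda\sum_i(b_i-1)\le\Theta_0^2$. So $b_i\le n+1$ and $|w_i|\le\gamma-1$. In particular $\nabla_w\Psi(x,w)=0$.

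Let $v\in\R^n$ satisfy $\sum_ib_iv_i^2\le1$. Then $|v_i|\le1$, so $w+v\in W$. The inequality $\Psi(x,w+v)\le\Psi(x,w)$ and the stationarity of $w$ give
$$V_d(T_{w+v}x,q)\le\lambda\sum_iL(x_i)\big(\cosh(w_i+v_i)-\cosh w_i-v_i\sinh w_i\big)\le\lambda\ell,$$
because the $i$-th bracket is at most $b_i(e^{|v_i|}-1-|v_i|)\le b_iv_i^2$. Let $f\in\F$ and $p\in\partial f(q)$. By \eqref{rev},
$$\frac c\gamma\sum_ip_ix_iv_i\le2\omega(\lambda\ell)\le2\sqrt\ell\,\omega(\lambda).$$
Maximize over $v$ and put $\tilde p=A_w^\top p$. Since $|\tilde p_i|\le\frac32|p_i|$, we obtain
\begin{equation}\label{G}
\sum_i\frac{\tilde p_i^{\,2}x_i^2}{b_i}\le G^2,\qquad G=\frac{3\gamma\sqrt\ell\,\omega(\lambda)}{c}.
\end{equation}

\emph{Condition (a).} Take $h=\lambda\min\{1/(2G),\ \eps/(4G^2)\}$. For $x'\in X$ put $r_i=x_i'/x_i-1$ and $a_i=h\tilde p_ix_i/(\lambda b_i)$. By \eqref{G}, $|a_i|\le1/2$. For $|a|\le1/2$ and $r>-1$ we have
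$$r-\ln(1+r)+ar\ge\ln(1+a)-a\ge-a^2 .$$
Therefore, by \eqref{D} and \eqref{G},
$$D(x',s)+h\la\tilde p,x'-x\ra\ge\lambda\sum_ib_i\big(r_i-\ln(1+r_i)+a_ir_i\big)\ge-\frac{h^2G^2}{\lambda}\ge-\frac{h\eps}{4}.$$

\emph{The number of calls.} Theorem \ref{tscheme} applies with
$$N=\big\lceil6\ell n\max\{2G/\eps,\ 4G^2/\eps^2\}\big\rceil,\qquad G/\eps=144\gamma\sqrt\ell\,\kappa .$$
Since $\gamma=O(\ell)$ and $n\kappa\ge1$, this proves the theorem for $\kappa\le1$.

For $\kappa>1$ use the center of gravity method \cite{NY}. By \eqref{shr}, the body $(1-t)x^*+tQ$ with $t=\eps/(3\bar\omega)$ consists of $\eps$--solutions. It is not cut until an $\eps$--solution is queried, so $O(n\ln(1/t))$ calls suffice.
\end{proof}

\begin{remark}
Suppose that $Q=A\widetilde Q$ for an affine map $A$ and a down-closed body $\widetilde Q\subset\R^m$. Composing $f$, $g$ and $d$ with $A$, we get Theorem \ref{tdown} with $m$ in place of $n$. A body $Q$ that is unconditional (invariant under sign changes of coordinates) has this form with $m=2n$. Take $\widetilde Q=\{(y,z)\ge0:\ y+z\in Q\}$ and $A(y,z)=y-z$.
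\end{remark}

\section{The Case of an Arbitrary Convex Body}\label{s4}

For a convex body $K$ with $0\in\inter K$, let $\|\cdot\|_K$ be its Minkowski functional and $h_K$ its support function. Let $\xi$ be a standard Gaussian vector in $\R^n$, and put
$$\mathfrak m(Q)=\inf_K\ \E\|\xi\|_K\cdot\E h_K(\xi),$$
where $K$ runs over the affine images of $Q$ with $0\in\inter K$. The $MM^*$--estimate states that $\mathfrak m(Q)=O(n\ln n)$ for centrally symmetric $Q$ \cite{Pis}. For arbitrary $Q$, the estimates of E.~Milman \cite{Mil} and of Bizeul and Klartag \cite{BK} in isotropic position give $\mathfrak m(Q)=O(n\ln^Cn)$ with an absolute constant $C$.

\begin{theorem}\label{tgen}
Let $Q$ be any convex body, let $d$ be any reference function on $Q$, and let $0<\eps\le\bar\omega$. Then for every $j\ge1$
$$\mathcal N(\eps)=O\Big(\frac{\bar\omega^2}{\eps^2}\Big(j+\mathfrak m(Q)\,\frac{\omega(\Theta_0^2/j)}{\eps}\Big)\Big).$$
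For $\omega(t)=M\sqrt{2t}$, the choice $j=(n\bar\omega/\eps)^{2/3}$ gives $\mathcal N(\eps)=\widetilde O\big(n^{2/3}(M\Theta_0/\eps)^{8/3}\big)$.
\end{theorem}

The bound is attained by Algorithm \ref{alg}, with translations as the maps $T_w$. The proof is in Appendix A.

\section{Lower Bound}\label{s5}

An oracle is \emph{local} if its answer at $x$ depends only on $x$ and the germ of the function at $x$. For example, it may return the value and the whole subdifferential.

\begin{theorem}\label{tlow}
Let $0<\eps\le\bar\omega/480$ and
$$\sigma=\min\Big\{1,\ \frac{\omega(\Theta_0^2/n)}{480\,\eps}\Big\}.$$
There is a convex function $d\in C^2(\Delta_n)$ with $0\le d\le\Theta_0^2$ and the following property. Suppose that a randomized method makes at most $N$ calls to a local oracle and, for every $f\in\F(\Delta_n,d,\omega)$, finds an $\eps$--minimizer of $f$ on $\Delta_n$ with probability at least $2/3$. Then
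$$N\ge\frac{\sigma n/512-5}{\log_2n}.$$
\end{theorem}

The reference function is provided by the next lemma, which is proved in Appendix B. We write $[n]=\{1,\dots,n\}$.

\begin{lemma}\label{lhard}
Let $\tau\in\{1,\frac12,\frac14,\dots\}$, $u_0=\lfloor n/32\rfloor$, $k=\lfloor\tau u_0/8\rfloor\ge1$ and $s=\tau/(12k)$. There are a list $\mathcal S$ of $2^k$ subsets of $[n]$, each of size $k$, and a convex $C^2$ function $d:\Delta_n\to[0,1]$ such that:
\begin{itemize}
\item[(i)] every set of at most $2k$ indices contains at most $4$ members of $\mathcal S$, counted with multiplicity;
\item[(ii)] for all $S\in\mathcal S$ and $\beta\in[0,s]^n$, the function $m_{S,\beta}(x)=\min_{i\in S}(kx_i+\beta_i)$ satisfies, for all $x,y\in\Delta_n$ and with $V=V_d(y,x)$,
$$m_{S,\beta}(y)-m_{S,\beta}(x)\le60\Big(\sqrt{\min\{V,1\}}+\tau\sqrt{\min\{nV,1\}}\Big).$$
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{tlow}]
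After rescaling $d$ and the argument of $\omega$, we may assume $\Theta_0=1$. Let $\tau$ be the power of $1/2$ in $(\sigma/2,\sigma]$. Then $k\ge\sigma n/512-2$, so it suffices to prove $N\log_2n\ge k-3$. We may assume $k\ge1$.

\emph{The hard functions.} Let $f_{S,\beta}=-4\eps\,m_{S,\beta}$. Our assumptions on $\omega$ give $\omega(V)\ge\omega(t)\sqrt{\min\{V/t,1\}}$ for every $t>0$. Use this with $t=1$ and $t=1/n$. Since $240\eps\le\omega(1)/2$ and $240\eps\tau\le\omega(1/n)/2$, property (ii) implies \eqref{val}. Thus $f_{S,\beta}\in\F$.

We have $m_{S,\beta}\ge1$ at the uniform distribution on $S$. So an $\eps$--minimizer $x$ has $kx_i\ge3/4-s\ge1/2$ for all $i\in S$. A point of $\Delta_n$ has at most $2k$ such coordinates. By (i), it is an $\eps$--minimizer for at most $4$ members of $\mathcal S$.

\emph{Counting the outputs.} As in \cite{BGP}, we use random offsets to handle an arbitrary local oracle. Choose $S\in\mathcal S$ uniformly. Independently, choose each $\beta_i$ uniformly from a grid of $6(N+1)n^{N+2}$ points in $[0,s]$. By averaging, it suffices to consider a deterministic method that makes exactly $N$ calls and succeeds with probability at least $2/3$ on this random instance. We extend the oracle and the method arbitrarily to germs and answers that do not occur in $\F$.

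Given $\beta$ and a word $\mathbf i=(i_1,\dots,i_j)\in[n]^j$, simulate the method by answering its $l$-th query according to the function $f_{\{i_1,\dots,i_l\},\beta}$. Let $x(\mathbf i,\beta)$ be its next query, or its output if $j=N$. This point depends on $\beta$ only through $\beta_{i_1},\dots,\beta_{i_j}$.

Call $\beta$ \emph{bad} if there are a word $\mathbf i$ of length less than $N$ and two distinct indices $i,i'$ outside it such that $kx_i+\beta_i=kx_{i'}+\beta_{i'}$ at $x=x(\mathbf i,\beta)$. By the union bound, $\beta$ is bad with probability at most $1/6$.

Suppose that $\beta$ is not bad. We claim that, for every $S$, the actual run on $f_{S,\beta}$ coincides with the simulated run for some word with letters in $S$. Assume this for the first $j$ calls. At the next query, at most one of the indices attaining the minimum in $m_{S,\beta}$ lies outside the current word. Append this index, or any index of $S$ if there is none. The word now contains all minimizing indices and consists of elements of $S$. So the actual and the simulated functions agree near the query, and the answers coincide. This proves the claim.

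Hence, for such $\beta$, the method has at most $n^N$ possible outputs. It follows that $2/3\le1/6+4n^N/2^k$, that is, $n^N\ge2^{k-3}$.
\end{proof}

\begin{remark}[Optimality]
Fix $\eps/\bar\omega\le1/480$. By Theorems \ref{tdown} and \ref{tlow}, the worst-case complexity over all down-closed domains and all reference functions is
$$\widetilde\Theta\Big(n\,\frac{\phi^{-1}(\Theta_0^2/n)+\delta}{\phi^{-1}(\Theta_0^2)+\delta}\Big).$$
This is $\widetilde\Theta(\sqrt n)$ in the basic case, and $\widetilde\Theta(n^{1-1/r}+n\delta/\bar\omega)$ for $\phi^{-1}(t)=Mt^{1/r}$.
\end{remark}

\begin{remark}
In the basic case, no change of the reference function reduces models to condition \eqref{rl} with comparable constants. Take the class from Theorem \ref{tlow} with $\eps=\bar\omega/480$. Suppose that all its members satisfy \eqref{rl} with a constant $M'$ and a reference function $0\le d'\le\Theta'^2$. Then Mirror Descent needs only $O(M'^2\Theta'^2/\eps^2)$ calls, which forces $M'\Theta'=\widetilde\Omega(n^{1/4}M\Theta_0)$.
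\end{remark}

\section*{Conclusion}

The existence of a $(\delta,\phi,V)$--model does not give dimension-free subgradient complexity. In the basic case it still gives a polynomial saving over cutting-plane methods, on every domain and for every reference function. For down-closed domains we determined the worst-case dependence on $n$, $\phi$ and $\delta$ up to logarithmic factors.

Several questions remain open. For arbitrary convex bodies we locate the exponent of $n$ only between $1/2$ and $2/3$. The bounds of Theorems \ref{tdown} and \ref{tlow} differ by a factor of up to $\bar\omega/\eps$. We do not know whether randomization is necessary. Finally, our bounds count oracle calls: the operator $Mirr$ involves a global maximization, and we do not claim that it can be computed in polynomial time.

\section*{Appendix A. The proof of Theorem \ref{tgen}}

We use two known facts.
\begin{itemize}
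\item The McMullen--Vitale inequality \cite{McM,Vit}: for every convex body $K$,
$$\ln\E\exp\max_{v\in K}\{\la\xi,v\ra-\|v\|_2^2/2\}\le\E h_K(\xi).$$
\item Borell's lemma \cite{Bor}: a real log-concave random variable $Y$ has $\E\exp\big(|Y|/(C\,\E|Y|)\big)\le2$, with an absolute constant $C$. Consequently there is an absolute constant $C_1\ge1$ such that, if also $\E Y=0$ and $\E|Y|\le14$, then $\ln\E e^{-tY}\le C_1t^2$ for $|t|\le1/C_1$.
\end{itemize}

Choose coordinates in which $0\in\inter Q$, $\E\|\xi\|_Q=1/8$ and $\E h_Q(\xi)\le16\,\mathfrak m(Q)$. Put
$$c=\frac{\eps}{48\bar\omega},\qquad\lambda=\frac{\Theta_0^2}{j},\qquad\alpha=\frac{8\omega(\lambda)}{c\bar\omega},\qquad A=\Theta_0^2+\lambda\alpha\,\E h_Q(\xi).$$

\emph{An auxiliary function.} For $B\succ0$ let $\varphi_B$ be the centered Gaussian density with covariance $B/\alpha^2$, and let
$$F_B(\vartheta)=\ln\int_{\R^n}\max_{v\in Q}\ e^{\la\vartheta,v\ra}\varphi_B(z-v)\,dz .$$
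This function is convex. Its conjugate $F_B^*$ is a smoothed relative of the entropic barrier \cite{BE}. Directly from the definition,
\begin{equation}\label{F1}
F_B\ge h_Q,\qquad F_B(\vartheta+\zeta)\le F_B(\vartheta)+h_Q(\zeta).
\end{equation}
Thus $-F_B(0)\le F_B^*\le0$ on $Q$. The McMullen--Vitale inequality for $\alpha Q$ gives $F_I(0)\le\alpha\,\E h_Q(\xi)$. If $B'\preceq B$, then $\varphi_{B'}\le(\det B/\det B')^{1/2}\varphi_B$, so
\begin{equation}\label{F2}
F_{B'}^*\ge F_B^*-\tfrac12\ln(\det B/\det B').
\end{equation}
For $x\in\inter Q$, by \eqref{F1}, the supremum defining $F_B^*(x)$ may be restricted to a compact set, locally uniformly in $B$. So $F_B^*(x)$ is continuous in $B$.

The integrand in $F_B(\vartheta)$ is log-concave in $z$. Let $Z$ be a random vector whose density is proportional to it. Completing the square and shifting $z$ by $B\zeta/\alpha^2$, we get
\begin{equation}\label{F3}
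F_B(\vartheta+\zeta)-F_B(\vartheta)=\ln\E e^{\la\zeta,Z\ra}-\frac{\la B\zeta,\zeta\ra}{2\alpha^2}.
\end{equation}
In particular $\nabla F_B(\vartheta)=\E Z$.

\emph{Construction.} Let $X=(1-2c)Q$. Let $W$ consist of the pairs $w=(y,B)$ with $y\in Q$ and $\frac12e^{-2A/\lambda}I\preceq B\preceq I$. Put
$$T_wx=x+cy,\qquad U(y,B)=\E\|y+B^{1/2}\xi\|_Q,$$
$$\Phi(x,w)=-8A\,U(y,B)+\lambda\ln\det B+\lambda F_B^*(x).$$
These are defined on the neighbourhood $(1-c)\inter Q$ of $X$. All three terms of $\Phi$ are non-positive, so $R\le\Theta_0^2$. Also $R(x)\ge\Psi(x,(0,I))\ge\Theta_0^2-2A$. Thus $\osc R\le2A$.

Condition (b) holds with $u=(1-2c)x^*$. Indeed, $T_wu=(1-2c)x^*+2c(y/2)$, and \eqref{shr} applies.

\emph{A bound on the subgradients.} Let $s=(x,w,\theta)$ be a state with $w=(y,B)$. Let $q=x+cy$, $f\in\F$ and $p\in\partial f(q)$. Since $\Psi(x,w)\ge\Theta_0^2-2A$, we have $8AU(y,B)-\lambda\ln\det B\le2A$. Hence $U(y,B)\le1/4$ and $B\succeq e^{-2A/\lambda}I$.

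Take $e$ with $\la B^{-1}e,e\ra\le1/4$, and let $B'=B-2ee^\top$. Then $B'\succeq B/2$ and $\det B'\ge\frac12\det B$. If $\chi$ is a standard Gaussian scalar, then $U(y,B)=\E U(y+\sqrt2\chi e,B')$. The function $U(\cdot,B')$ is convex and $\sqrt2\,\E|\chi|\ge1$, so
$$\tfrac12U(y+e,B')+\tfrac12U(y-e,B')\le U(y,B)\le\tfrac14 .$$
By Jensen's inequality $\|y\pm e\|_Q\le1/2$, so $(y\pm e,B')\in W$. Add the two inequalities $\Psi(x,(y\pm e,B'))\le\Psi(x,w)$ and use \eqref{F2}:
$$V_d(q+ce,q)\le d(q+ce)+d(q-ce)-2d(q)\le3\lambda\ln2\le4\lambda .$$
By \eqref{rev}, $c\la p,e\ra\le4\omega(\lambda)$. Maximizing over $e$ gives $\la Bp,p\ra\le\alpha^2\bar\omega^2$.

Further, \eqref{shr} gives $\la p,v-q\ra\le3\bar\omega$ for all $v\in Q$. Taking $v=q+cy$ yields $\la p,q-x\ra\le3\bar\omega$. Hence $h_Q(p)-\la p,x\ra\le6\bar\omega$.

\emph{Condition (a).} Write $\theta_\Phi=\lambda\vartheta$ with $\vartheta\in\partial F_B^*(x)$. Then $x=\nabla F_B(\vartheta)=\E Z$. The variable $Y=\la p,Z-x\ra/\bar\omega$ is centered and log-concave. Apply \eqref{F1} and \eqref{F3} with $\zeta=p/\bar\omega$. The two bounds on $p$ give $\E e^Y\le e^{13/2}$. Hence $\E|Y|=2\E Y_+\le2\ln(1+e^{13/2})\le14$.

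Let $t=\eps/(4C_1\bar\omega)$ and $h=\lambda t/\bar\omega$. By \eqref{F3} and Borell's lemma,
$$F_B(\vartheta-tp/\bar\omega)\le F_B(\vartheta)-t\la p,x\ra/\bar\omega+C_1t^2 .$$
Using the vector $\vartheta-tp/\bar\omega$ in the definition of $F_B^*(x')$, we obtain
$$F_B^*(x')-F_B^*(x)-\la\vartheta,x'-x\ra\ge t\la p,x-x'\ra/\bar\omega-C_1t^2 .$$
Multiply by $\lambda$ and use \eqref{D}. Since $C_1\lambda t^2=h\eps/4$, this is (a).

Theorem \ref{tscheme} now applies with $N=\lceil48C_1(\bar\omega/\eps)^2A/\lambda\rceil$. It remains to note that $A/\lambda=j+384\,\E h_Q(\xi)\,\omega(\lambda)/\eps$. \qed

\section*{Appendix B. The proof of Lemma \ref{lhard}}

\emph{The list $\mathcal S$.} We use the standard probabilistic construction of an expander (see, e.g., \cite{Vad}). Draw $2^k$ independent uniform $k$-subsets of $[n]$. A fixed set of size $u\in[k,u_0]$ contains at least $j=\lceil2u/k\rceil$ of them with probability at most $(2^k(u/n)^k)^j\le(2u/n)^{2u}$. Moreover,
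$$\sum_{u=k}^{u_0}\Big(\frac{en}{u}\Big)^u\Big(\frac{2u}{n}\Big)^{2u}\le\sum_{u\ge1}(e/8)^u<1 .$$
So there is a list $\mathcal S$ with
\begin{equation}\label{exp}
\#\{S\in\mathcal S:\ S\subset U\}\le2|U|/k\qquad\text{whenever }|U|\le u_0 .
\end{equation}
Since $2k\le u_0$, this proves (i).

\emph{The function $d$.} Write $a_i=kx_i$, so that $a_i\ge0$ and $\sum_ia_i\le k$. Let $r=\tau^2/(2kn)$. For $t\in\mathcal T=\{1,\frac12,\dots,\tau\}$, $S\in\mathcal S$ and $U\subset[n]$ define
\begin{align*}
\mu_S&=s\ln\sum_{i\in S}e^{-a_i/s}, & P_{S,t}&=\frac{(3t+\mu_S)_+^3}{4t},\\
E_{U,t}&=\sum_{S\in\mathcal S,\,S\subset U}P_{S,t}+\frac{128t}{k}\sum_{i\in U}\Big(a_i-\frac t2\Big), & H_t&=r\ln\sum_{|U|\le u_0}e^{E_{U,t}/r}.
\end{align*}
With $\zeta(z)=\frac18(2-z)_+^3$, put
$$d_0=\frac1n\sum_{i=1}^n\zeta(a_i/\tau),\qquad d_1=\sum_{t\in\mathcal T}H_t,\qquad d=\frac{d_0+d_1}{300}.$$
All these functions are convex and of class $C^2$.

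On $\Delta_n$ we have $\mu_S\le s\ln k\le t$, so $0\le P_{S,t}\le16t^2$. By \eqref{exp}, for $|U|\le u_0$,
\begin{equation}\label{EU}
E_{U,t}\le128t-32t^2|U|/k .
\end{equation}
As $E_{\emptyset,t}=0$, we get $0\le H_t\le128t+rn\le129t$. Thus $0\le d_1\le258$ and $0\le d_0\le1$, so $0\le d\le1$.

Fix $S$, $\beta$ and $x,y\in\Delta_n$, and write $m=m_{S,\beta}$. On $\Delta_n$ we have $0\le m\le2$. Primes will denote derivatives along the segment $x+\alpha(y-x)$, $\alpha\in[0,1]$.

\emph{The curvature of $d_1$.} We claim that
\begin{equation}\label{curv}
(m')^2\le2d_1''\qquad\text{wherever }m\ge\tau\text{ and }m'\text{ exists.}
\end{equation}
At such a point choose $t\in\mathcal T$ with $t\le m\le2t$. Choose an index $j\in S$ that attains the minimum in $m$ and has $m'=a_j'$.

Let $\pi_i\propto e^{-a_i/s}$ be a probability distribution on $S$, and put $\bar v=\sum_{i\in S}\pi_ia_i'$. Since $a_j\le\min_{i\in S}a_i+s$, we have $\pi_j\ge1/(ek)$. Hence
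$$\mu_S'=-\bar v,\qquad\mu_S''=\frac1s\sum_{i\in S}\pi_i(a_i'-\bar v)^2\ge\frac4\tau(m'-\bar v)^2 .$$
Also $3t+\mu_S\ge3t-m\ge t$. Therefore
$$P_{S,t}''\ge\tfrac32(\mu_S')^2+\tfrac{3t}{4}\mu_S''\ge\tfrac32\bar v^2+3(m'-\bar v)^2\ge(m')^2 .$$

Next, let $\Pi(U)\propto e^{E_{U,t}/r}$ be a probability distribution on the sets with $|U|\le u_0$. Suppose that $U$ misses some $i\in S$, and note that $a_i\ge t-s\ge3t/4$. There are two cases.
\begin{itemize}
\item If $|U|<u_0$, then $E_{U\cup\{i\},t}\ge E_{U,t}+32t^2/k$.
\item If $|U|=u_0$, then $|U|\ge8k/t$, and \eqref{EU} gives $E_{\emptyset,t}\ge E_{U,t}+128t$.
\end{itemize}
In both cases $\Pi(U)\le e^{-\tau^2/(kr)}=e^{-2n}$. So the sets containing $S$ have total probability at least $1/2$. Consequently
$$d_1''\ge H_t''\ge\sum_U\Pi(U)E_{U,t}''\ge\tfrac12P_{S,t}'',$$
which proves \eqref{curv}.

\emph{Proof of (ii).} Let $z=(x+y)/2$, $m_+=\max\{m,\tau\}$ and $m_-=\min\{m,\tau\}$. Since $m$ is concave and $m=m_++m_--\tau$,
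\begin{equation}\label{split}
m(y)-m(x)\le2\big(m_+(z)-m_+(x)\big)+2\big(m_-(z)-m_-(x)\big).
\end{equation}
We have $V_{d_1}(y,x)=\int_0^1(1-\alpha)d_1''\,d\alpha\ge\frac12\int_0^{1/2}d_1''\,d\alpha$. By \eqref{curv} and the Cauchy--Schwarz inequality,
$$m_+(z)-m_+(x)\le\int_0^{1/2}\sqrt{2d_1''}\,d\alpha\le\sqrt{2V_{d_1}(y,x)}\le\sqrt{600V}.$$
This difference is also at most $2$, so it is at most $30\sqrt{\min\{V,1\}}$.

Write $m_-(z)-m_-(x)=\tau\rho$, where $\rho\le1$, and suppose $\rho>0$. Let $i$ attain the minimum in $m(x)$. Then
$$a_i(x)+\tau\rho\le\min\{a_i(z),\tau\}\le\min\{a_i(y),\tau\}.$$
Since $\zeta''\ge3/4$ on $[0,1]$, it follows that $300V\ge V_{d_0}(y,x)\ge3\rho^2/(8n)$. Hence $\rho\le30\sqrt{\min\{nV,1\}}$, which is also true when $\rho\le0$. Substituting both bounds into \eqref{split} proves (ii). \qed

\end{document}
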